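# A SHORT PROOF OF COOK'S CHARACTERIZATION OF BOX TOTALLY DUAL INTEGRAL POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Cook proved that a nonempty rational polyhedron is box totally dual integral exactly when all its normal cones have a rounding property, called the box property. A short proof is given here. It rests on one observation: bounding the variables replaces the dual constraint $yA=w$ by the requirement that $yA$ lie in a coordinate cone with apex $w$. Both implications are read off from this, using linear programming duality and Carathéodory's theorem, with no Hilbert basis theorem, induction or extremal choice. Cook's corollary on TDI defining systems and two later forms of his theorem are also derived.

*Key words:* Total Dual Integrality, Normal Cones, Complementary Slackness.

## 1. Introduction

Following Edmonds and Giles [3], many combinatorial min-max theorems are proved by finding integral optima in the duality equation

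$$\max\{wx\colon Ax\le b\}=\min\{yb\colon yA=w,\ y\ge 0\}.\tag{1.1}$$

A rational system $Ax\le b$ is *totally dual integral* (TDI) if the minimum has an integral optimal solution whenever $w$ is integral and the optima exist. It is *box TDI* if $Ax\le b$, $l\le x\le u$ is TDI for all rational $l$ and $u$. A *box TDI polyhedron* is a nonempty polyhedron with a box TDI defining system. (See Lancini and Pisanu [6] for a survey.)

Cook [2, Theorem 2.4] characterized these polyhedra by the box property of their normal cones, and deduced that all their TDI defining systems are box TDI. His proof has four steps:

1. Total dual integrality is translated into the language of Hilbert bases.
2. Box total dual integrality is translated into that of box Hilbert bases, by comparing the faces of the polyhedron with those of its intersections with boxes.
3. Box Hilbert bases are related to the box property, through a minimal counterexample whose multipliers are reduced modulo 1.
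4. A defining system is taken from the theorem of Giles and Pulleyblank [5], which depends on the existence of finite integral Hilbert bases.

Schrijver [8, Theorem 22.9] presents the theorem with a two-sided rounding condition. Chervet, Grappe and Robert [1] obtain further characterizations through dilations, equimodular matrices and polarity. (Schrijver's statement is quoted below from memory, and I have not been able to compare his proof with the present one. The detailed comparison is with Cook's.)

In the proof given here, the cone of active rows is left unchanged when bounds are added. Instead the target $w$ is enlarged to a set called a corner. Box total dual integrality and the box property then both become statements about corners that meet a normal cone, and the two statements coincide once the system has been divided by a suitable integer. This removes the box Hilbert bases, the faces of the truncated polyhedra, the minimal counterexample and the appeal to Hilbert's theorem.

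Several ingredients are borrowed. Placing the bounds at a relative interior point of a face, and rounding in the directions which they prescribe, are ideas from [2]. Proposition 2.1 below takes the place of Proposition 2.2 of that paper. For integral data, its "only if" half is close to a theorem of Frank and Murota [4, Theorem 2.12], which they prove by duplicating columns. That division by a suitable integer makes a system TDI is a known remark, which I recall from [5] and [8, Chapter 22]. Everything needed from these sources is proved again.

Section 2 contains the whole proof of Cook's theorem and its corollary. In Section 3 the later forms are deduced. All systems, vectors and polyhedra are rational, as in [2], and faces are nonempty. The standard facts on linear programming and faces may be found in [8, Chapters 7 and 8].

## 2. The geometric characterization

Let $P=\{x\in\mathbb Q^n\colon Ax\le b\}$ and $p\in P$. A row of $A$ is *active* at $p$ if $p$ satisfies its inequality with equality. A *certificate for $w$ at $p$* is a vector $y\ge0$ with $yA=w$ which is zero outside the active rows. The duality theorem, in its complementary slackness form, states that $p$ maximizes $wx$ over $P$ if and only if such a certificate exists, and that the certificates are then exactly the optimal dual solutions in (1.1). Hence:

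> (2.1) A system is TDI if and only if, at each of its solutions, every integral vector which has a certificate has an integral certificate.

Let $C(p)$ be the cone generated by the rows active at $p$. Let $S(p)$ be the set of integral vectors which are nonnegative integral combinations of these rows. Thus

$$S(p)\subseteq C(p)\cap\mathbb Z^n.\tag{2.2}$$

The *normal cone* of a face $F$ consists of those $w$ for which every point of $F$ maximizes $wx$ over $P$. It equals $C(p)$ for any $p$ in the relative interior of $F$, since its members have certificates at $p$, and the rows active at $p$ are active throughout $F$. Every face has a relative interior point, and every point of $P$ is in the relative interior of a face. So the normal cones of $P$ are precisely the cones $C(p)$, $p\in P$, whichever defining system is used.

A *corner* is a set of the form

$$Q=\{z\colon z_i\ge w_i\text{ for }i\in I,\quad z_i\le w_i\text{ for }i\in J\},\tag{2.3}$$

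where $w$ is integral and $I,J$ are arbitrary, possibly overlapping, subsets of $\{1,\dots,n\}$.

**Proposition 2.1.** *The system $Ax\le b$ is box TDI if and only if, for each $p\in P$, every corner which meets $C(p)$ meets $S(p)$.*

**Proof.** Take $p\in P$, bounds $l\le p\le u$ and an integral vector $w$. Let $Q$ be the corner (2.3) with $I=\{i\colon p_i<u_i\}$ and $J=\{i\colon p_i>l_i\}$. For a given $p$ every corner arises in this way, because each bound may be chosen tight or slack at will.

In the system $Ax\le b$, $x\le u$, $-x\le -l$, a certificate for $w$ at $p$ is a triple $(y,r,s)\ge0$ such that

$$yA=w-r+s,$$

where $y$ is zero outside the active rows, $r$ is zero on $I$, and $s$ is zero on $J$. As $y$ varies, the left side ranges over $C(p)$. As $r$ and $s$ vary, the right side ranges over $Q$, and for integral $r$ and $s$ it ranges over $Q\cap\mathbb Z^n$. (To obtain $z\in Q$, let $r$ and $s$ be the positive and negative parts of $w-z$.)

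So a certificate exists exactly when $Q$ meets $C(p)$, and an integral certificate exists exactly when $Q$ meets $S(p)$. Now apply (2.1). □

Cook's condition is the following. A cone $C$ has the *box property* if, for every $c\in C$ and every partition $(U,L)$ of $\{i\colon c_i\notin\mathbb Z\}$ into possibly empty parts, some integral $z\in C$ satisfies

$$z_i\le\lceil c_i\rceil\ \ (i\in U),\qquad z_i\ge\lfloor c_i\rfloor\ \ (i\in L),\qquad z_i=c_i\ \ (i\notin U\cup L).\tag{2.4}$$

**Lemma 2.2.** *A cone $C$ has the box property if and only if every corner which meets $C$ meets $C\cap\mathbb Z^n$.*

**Proof.** The solutions of (2.4) form a corner containing $c$, which gives the "if" part.

For the converse, let $c\in C$ lie in the corner (2.3). No index $i$ with $c_i\notin\mathbb Z$ belongs to both $I$ and $J$. Put such an index in $U$ if it belongs to $J$, and in $L$ otherwise. Rounding $c_i$ cannot carry it past the integer $w_i$, so every solution of (2.4) lies in $Q$. By the box property, one of these solutions is in $C\cap\mathbb Z^n$. □

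The two criteria differ only by the inclusion (2.2), and scaling turns that inclusion into an equality.

**Theorem 2.3** (Cook [2]). *A nonempty rational polyhedron $P$ is box TDI if and only if the normal cone of each face of $P$ has the box property.*

**Proof.** If $P$ has a box TDI defining system, then each $C(p)$ has the box property, by Proposition 2.1, (2.2) and Lemma 2.2. For the converse, the same two results show that it is enough to find a defining system with equality in (2.2) for all $p\in P$.

Let $Ax\le b$ be any defining system. Choose a positive integer $k$ such that $kD^{-1}$ is integral for every nonsingular square submatrix $D$ of $A$. Let $z\in C(p)$ be integral and nonzero. By Carathéodory's theorem, $z=\lambda A'$, where $\lambda\ge0$ and $A'$ consists of linearly independent rows active at $p$. Some columns of $A'$ form a nonsingular matrix $D$, and $\lambda=z'D^{-1}$ for the corresponding subvector $z'$ of $z$. Hence $k\lambda$ is integral, and $z=(k\lambda)(A'/k)$. So $(A/k)x\le b/k$ is a system of the required kind. □

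The "if" part of the next result is Corollary 2.5 of [2].

**Corollary 2.4.** *A rational system defining a nonempty polyhedron $P$ is box TDI if and only if it is TDI and $P$ is a box TDI polyhedron.*

**Proof.** By (2.1), the system is TDI exactly when (2.2) is an equality for all $p\in P$. If this holds and $P$ is box TDI, then the system is box TDI by Theorem 2.3, Lemma 2.2 and Proposition 2.1. Conversely, a single integral point is a corner, so Proposition 2.1 gives equality in (2.2) for every box TDI system. □

**Remark 2.5.** Some authors allow infinite components in $l$ and $u$. An absent bound plays the same part in Proposition 2.1 as a slack one, so the proofs hold under either convention. □

## 3. Other forms of the characterization

Nothing in this section is needed for Theorem 2.3. Its purpose is to show that the later versions of that theorem need only one more argument.

A polyhedron is *box integer* if, for all integral $f$ and $g$, its intersection with $\{z\colon f\le z\le g\}$ has only integral vertices. Condition (iii) below comes from Chervet, Grappe and Robert [1] (see also [7, Theorem 3], where it is stated for the vertices of a pointed polyhedron). Condition (iv) is the one in Schrijver [8, Theorem 22.9]. The vertex argument is akin to Lemma 3.1 in the preprint version of [1].

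**Theorem 3.1.** *For a nonempty rational polyhedron $P$ the following are equivalent.*

(i) *$P$ is box TDI.*

(ii) *For each normal cone $C$ of $P$ and each $c\in C$, some integral $z\in C$ agrees with $c$ in all the integral components of $c$.*

(iii) *Each normal cone of $P$ is box integer.*

(iv) *For each rational $c$ there is an integral $z$ with $\lfloor c\rfloor\le z\le\lceil c\rceil$ such that every maximizer of $cx$ over $P$ also maximizes $zx$ over $P$.*

**Proof.** By Theorem 2.3, (i) implies (ii).

Assume (ii). Note first that any face $G$ of a normal cone $C(p)$ is again a normal cone. Indeed, $G=\{c\in C(p)\colon cd=0\}$ for some $d$ with $cd\le0$ on $C(p)$, and then $G=C(p+\varepsilon d)$ for small $\varepsilon>0$.

Now let $v$ be a vertex of $R=C(p)\cap\{z\colon f\le z\le g\}$, where $f$ and $g$ are integral. Let $G$ be the face of $C(p)$ which has $v$ in its relative interior, and let $z\in G$ be the integral vector given by (ii) for $v$. For small $\varepsilon>0$, both points $v\pm\varepsilon(z-v)$ lie in $G$. They also lie in $R$, since only nonintegral components of $v$ move, and these are strictly between their bounds. As $v$ is a vertex, $v=z$. This proves (iii).

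Assume (iii). If $cx$ has no maximizer over $P$, take $z=\lfloor c\rfloor$. Otherwise let $C$ be the normal cone of the face of maximizers. The polytope $C\cap\{z\colon\lfloor c\rfloor\le z\le\lceil c\rceil\}$ contains $c$, and any of its vertices satisfies (iv).

Finally, assume (iv). If $c$ lies in a normal cone, then the vector $z$ given by (iv) lies in the same cone and satisfies (2.4) for every partition. So (i) follows from Theorem 2.3. □
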